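# THE ROUTING IS THE LIMIT: PPAD-COMPLETE STATIONARITY IN REGULARIZED, WEAKLY COUPLED MIXTURES OF EXPERTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coupling-aware preconditioning for mixture-of-experts models has been analyzed with the expert assignments held fixed. We show that this restriction cannot be removed in general, even when every fixed-assignment problem is almost perfectly conditioned. We consider one top-$r$ layer with $E$ linear experts, a linear router, and squared loss on sparse signed data. A large weight decay $1/c$ pulls the parameters toward a checkpoint with zero experts and small router weights. All fixed-assignment Hessians are then $I+O(c)$ on a box containing every stationary point. Nevertheless, finding a point that is stationary up to gradient error $c^3$ and routing error $c^2/(4E^2)$ is PPAD-complete. This holds with two tasks and every fixed $r<E$, where $r\ge2$ if the gates are renormalized. For two experts we locate the limit as $c\to0$. If reassignments can move a contested routing margin by at most $\Delta$, then routing error $\Delta/4+O(c^3)$ is achievable in polynomial time, and every smaller constant than $1/4$ is PPAD-hard. We also give ten samples on which both block-diagonal and exact fixed-assignment Newton updates fail to converge, from every initialization in the box and for every nonsummable step-size sequence in $(0,1]$.

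## 1 INTRODUCTION

Sparse mixture-of-experts (MoE) models train a router together with the experts that it selects (Shazeer et al., 2017; Riquelme et al., 2021; Fedus et al., 2022). These groups interact in two ways. For fixed assignments, a change in one group changes the gradient of the other through mixed curvature. A change in the router can also reassign a sample, and so change the data from which an expert learns. Backpropagation differentiates only the first interaction.

Two lines of work suggest that such models might still admit general convergence guarantees. Anonymous (2026) measure cross-group curvature by a normalized coupling strength $\rho$ and show when a preconditioner that represents it contracts faster than a block-diagonal one. Their MoE result, Proposition A.1, assumes a neighborhood in which no assignment changes. Nonsmooth optimization needs no such neighborhood for ReLU networks, because approximate stationary points of any Lipschitz objective can be found with polynomially many gradient evaluations (Zhang et al., 2020; Davis et al., 2022). One might therefore expect weak coupling, or exact knowledge of the coupling, to suffice for MoE models too.

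We show that neither suffices. Reassigning one sample changes an expert, and the expert–router curvature passes that change to the routing margin of another sample. This influence can be entirely one-directional, although every Hessian is symmetric. The samples then act as players in a game whose payoffs are set by the training data. Weakening the coupling shrinks the payoffs, but does not simplify the game.

The results concern the strongly regularized linear MoE of Section 3, in which $1/c$ is the weight decay and $\rho=O(c)$.

- **Hardness at arbitrarily weak coupling.** Freezing the routes leaves routing error $O(c^2)$. Reducing it to a small constant times $c^2$ is PPAD-complete (Theorem 1). For two experts, training either group alone is tractable.
- **The exact limit for two experts.** To leading order in $c$, the routing error can be reduced efficiently to one quarter of the routing swing. Any smaller fraction is PPAD-hard (Theorem 2).
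- **Failure of exact cross-group curvature.** On an explicit dataset, block-diagonal and Newton updates with nonsummable steps in $(0,1]$ never settle. This needs no complexity assumption (Theorem 3).

## 2 RELATED WORK

**Routing discontinuities.** Dai et al. (2022) observe that assignments keep fluctuating during training, and Chen et al. (2022) smooth top-1 routing with noise. Tran Huu et al. (2026) and Rastegar (2026) analyze routing boundaries and the hard-routing limit. Scheduling tokens under capacity constraints can be NP-complete (arXiv:2612.28906). Our question involves no capacity constraint and no global optimum, and it always has a solution. We know of no earlier hardness result for stationarity of top-$r$ training. Our notion of stationarity follows Goldstein (1977) and Filippov (1988). Oscillation in threshold feedback loops is classical (Glass & Pasternack, 1978).

**Equilibrium computation in learning.** The closest result is that of Anagnostides et al. (2026), who prove PPAD-completeness of performative stability (Perdomo et al., 2020) for strongly convex losses. Their reduction chooses how the data distribution responds to the parameters. Here the dataset is fixed, and the only feedback is the standard top-$r$ rule.

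We reduce from the Pure-Circuit problem of Deligkas et al. (2022). Our threshold gates and elimination algorithm adapt their tight analysis of two-action polymatrix and threshold games. Our contribution is to show that ordinary backpropagation through one routed layer realizes these games, and that for two experts the correspondence runs in both directions.

## 3 PROBLEM DEFINITION

### 3.1 Routed models and frozen losses

Sample $n$ has an input $x_n\in\{0,\pm1\}^d$, a task $k_n$, and a label $y_n\in\{\pm1\}$. The data are *$s$-sparse* if every input has at most $s$ nonzero features and every feature is nonzero in at most $s$ inputs.

There are $E$ experts. Expert $e$ has weights $\phi_{e,k}\in\mathbb R^d$ for task $k$, and the shared router has weights $\psi_e\in\mathbb R^d$. Write $\theta=(\phi,\psi)$ and $z_{n,e}=\langle\psi_e,x_n\rangle$. A *route* is a set $S$ of $r$ experts, where $1\le r<E$. It predicts

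$$\hat y_{n,S}=\sum_{e\in S}\pi^S_{n,e}\langle\phi_{e,k_n},x_n\rangle,\qquad \pi^S_{n,e}=\frac{\exp z_{n,e}}{\sum_{f\in T(S)}\exp z_{n,f}}. \tag{1}$$

We treat both common gate conventions. For renormalized gates, $T(S)=S$, $r\ge2$, and we set $\nu=1$. For Switch or V-MoE gates, $T(S)=\{1,\dots,E\}$ and $\nu=0$. In both cases $\tau=|T(S)|\ge2$. "Two experts" always means $E=2$, $r=1$, $\nu=0$.

A *mixed routing* $q$ gives each sample a distribution $q_n$ over routes. Its *frozen loss* is

$$L_q(\theta)=\frac12\|\theta-\theta^\circ\|_2^2+\frac c2\sum_n\sum_Sq_{n,S}(\hat y_{n,S}-y_n)^2. \tag{2}$$

Up to scale, this is squared loss with weight decay $1/c$ toward a checkpoint, as used in fine-tuning (Li et al., 2018). We assume $\theta^\circ=(0,\psi^\circ)$ and $\|\psi^\circ\|_\infty\le3c$.

Unmarked norms are $\ell_\infty$ norms and the induced matrix norms. Constants in $O(\cdot)$ depend only on $E$ and $s$, and are polynomial in $s$. "Small $c$" means $c\le c_0(E,s)$ for a sufficiently small threshold, with $1/c_0$ polynomial in $s$. Computational inputs are rational.

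For small $c$, every frozen problem is easy. By Lemma A.1, $L_q$ has a unique stationary point $\theta(q)$, which lies in the box $\Omega=\{\|\theta-\theta^\circ\|\le1\}$, and

$$\|\nabla^2L_q(\theta)-I\|_2=O(c)\qquad\text{for all }\theta\in\Omega\text{ and all }q. \tag{3}$$

For a frozen Hessian $A$ and any partition into two groups, the coupling strength $\rho=\|A_{11}^{-1/2}A_{12}A_{22}^{-1/2}\|_2$ is therefore $O(c)$.

### 3.2 Stationarity when routes can change

Backpropagation at $\theta$ returns $\nabla L_q(\theta)$, where $q$ selects the top $r$ logits of each sample. Training may come to rest on a routing boundary, with a sample alternating between routes. The following definition allows this.

**Definition 1 (Stationary pairs).** A route $S$ is *$\delta$-admissible* for sample $n$ if $z_{n,e}\ge z_{n,f}-\delta$ for all $e\in S$ and $f\notin S$. A pair $(\theta,q)$ is *$(\varepsilon,\delta)$-stationary* if $\|\nabla L_q(\theta)\|\le\varepsilon$ and every $q_n$ is supported on $\delta$-admissible routes.

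We call $\delta$ the routing error. Freezing the checkpoint routes and minimizing Eq. (2) moves the router by $O(c^2)$, again by Lemma A.1. Routing error $O(c^2)$ is thus always achievable by a fixed-route analysis. We ask how far it can be reduced.

## 4 HOW ROUTING LIMITS OPTIMIZATION

### 4.1 When is a stationary point hard to find?

The class PPAD captures the complexity of Brouwer fixed points and Nash equilibria (Papadimitriou, 1994). Its complete problems are believed to have no polynomial-time algorithm.

**Theorem 1 (Hardness at weak coupling).** *Fix $E$, $r$, and either gate convention of Section 3.1. For every sufficiently small fixed rational $c>0$, finding a $\big(c^3,\,c^2/(4E^2)\big)$-stationary pair is PPAD-complete for $25$-sparse data with two tasks.*

Both tolerances are independent of the size of the dataset. The theorem allows any algorithm with full access to the data, so it covers every efficiently computable preconditioner. It also makes the usual certificate of nonsmooth optimization hard to produce.

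**Corollary 1 (Averaged gradients).** *In the setting of Theorem 1, it is PPAD-hard to find points $\theta_1,\dots,\theta_J\in\Omega$ within distance $c^3/3$ of $\theta_1$, together with a convex combination of their backpropagated gradients that has norm at most $c^3/3$.*

For two experts, the difficulty appears only when the groups are trained jointly. With the router fixed, training the experts is ridge regression. The other half is also tractable.

**Proposition 1 (The router alone).** *Take two experts, small $c$, a fixed $\phi$ with $\|\phi\|\le1$, and $\varepsilon,\delta\in(0,1]$. Then $O(d/(\delta\varepsilon^2))$ gradient steps find $\psi$ and a mixed routing $q$ on $\delta$-admissible routes with $\|\nabla_\psi L_q\|\le\varepsilon$.*

The checkpoint serves to break the symmetry between experts. If $\theta^\circ=0$ for two experts, then a zero router, uniform routing, and two identical ridge-regression experts form a trivial stationary pair. Hardness returns once the router is required to stay away from this collapsed solution.

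**Proposition 2 (Ordinary weight decay).** *Take two experts, three tasks, and $\theta^\circ=0$. Allow $s$ and $1/c$ to be polynomial in the instance size. Given $\xi>0$, it is PPAD-hard to find a $(c^3,c^2/8)$-stationary pair with $\|\psi_1-\psi_2\|\ge\xi$, even when one is guaranteed to exist.*

The proofs are in Appendices A.3 and A.4.

### 4.2 How much routing error can be removed?

For two experts, let $\mu_n=z_{n,1}-z_{n,2}$ be the margin of sample $n$. Call the sample *contested* if $|\mu_n(\theta^\circ)|\le c^{3/2}$. Since frozen minimization moves margins by $O(c^2)$, the other samples keep their checkpoint routes. Let $\mathcal P$ be the set of mixed routings that assign every uncontested sample its checkpoint route. The *routing swing* is

$$\Delta=\max_{n\text{ contested}}\ \max_{q,q'\in\mathcal P}\big|\mu_n(\theta(q))-\mu_n(\theta(q'))\big|, \tag{4}$$

with $\Delta=0$ if no sample is contested. It measures how far a margin can move when the contested samples are reassigned and the model is retrained.

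**Theorem 2 (The one-quarter limit).** *Consider two experts.*

*(a) For every $s$ and small $c$, a $\big(c^3,\,\Delta/4+O(c^3)\big)$-stationary pair can be found in polynomial time.*

*(b) For every $\gamma\in(0,1/4)$ there is an $s$ such that, for every sufficiently small fixed rational $c$, finding a $\big(c^3,\,(1/4-\gamma)\Delta\big)$-stationary pair is PPAD-hard. This holds with two tasks and $\Delta\ge c^2$.*

Since $\Delta\ge c^2$ on the hard instances, the additive term in (a) is of lower order there. The proof is in Appendix A.5.

## 5 PROGRAMMING THE EXPERT–ROUTER COUPLING

All the lower bounds use one construction. Its input is a vertex set $V$, a coloring $\chi:V\to\{1,2\}$, offsets $b_v$, and integer weights $W_{vu}$ that vanish when $\chi(u)=\chi(v)$. The weights need not be symmetric. We want the margin of sample $v$ to follow

$$U_v(p)=b_v+\sum_uW_{vu}p_u,$$

where $p_u$ records the route of sample $u$. Only two routes will occur:

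$$S^+=\{1,\dots,r\},\qquad S^-=\{1,\dots,r-1,r+1\}.$$

Each vertex is a feature. We write $\iota_j$ for the basis vector of feature $j$.

**Switches.** For each $v$, add one sample with input $\iota_v$, label $1$, and task $\chi(v)$. Its route determines which expert learns feature $v$.

**Wires.** For each ordered pair $(u,v)$, add $|W_{vu}|$ wires. A wire has a new private feature $o$ and four samples of task $\chi(u)$:

$$x=\iota_o+\alpha\iota_u+\alpha'\iota_v,\qquad y=\operatorname{sign}(W_{vu})\,\alpha\alpha',\qquad \alpha,\alpha'\in\{\pm1\}.$$

These XOR samples satisfy

$$\sum yx=0,\qquad \sum y\,xx^\top=4\operatorname{sign}(W_{vu})\,(\iota_u\iota_v^\top+\iota_v\iota_u^\top). \tag{5}$$

By the first identity, a wire teaches the experts nothing at leading order. By the second, it creates expert–router curvature. That curvature is symmetric in $u$ and $v$, but task $\chi(u)$ learns nothing about feature $v$. The wire therefore transmits only from $u$ to $v$.

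**Checkpoint.** Put $\beta=1-\nu/r$ and $a=4\beta c^2/\tau^2$, so that $2c^2/E^2\le a\le c^2$. On each private feature, set $\psi^\circ_e[o]=3c$ for $e\le r$ and $\psi^\circ_e[o]=-3c$ for $e>r$. On feature $v$, set $\psi^\circ_e[v]=c$ for $e<r$, set $\psi^\circ_e[v]=-c$ for $e>r+1$, and set

$$\psi^\circ_r[v]=-\psi^\circ_{r+1}[v]=\frac a2\Big(b_v+\nu\sum_uW_{vu}\Big).$$

Choose $s\ge4$ to bound both $|b_v|$ and $1+4\sum_u(|W_{vu}|+|W_{uv}|)$ for every $v$. The data are then $s$-sparse, and $\|\psi^\circ\|\le3c$ for small $c$.

**Lemma 1 (Realizing a threshold network).** *Let $c$ be small.*

*(i) In every $(c^3,\delta)$-stationary pair with $\delta\le c/2$, wires use only $S^+$ and switches use only $S^+$ and $S^-$.*

*(ii) Let $q$ be any mixed routing of this form, and let $p_v$ be the weight that switch $v$ puts on $S^+$. If $\|\nabla L_q(\theta)\|\le c^3$, the margin $\mu_v=\psi_r[v]-\psi_{r+1}[v]$ satisfies*

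$$\frac{\mu_v}{a}=U_v(p)+\frac{1-\nu}{4}(2p_v-1)+O(c). \tag{6}$$

The proof is in Appendix A.2.

## 6 A CONTROLLED EXAMPLE

Apply the construction with two experts, $V=\{1,2\}$, $\chi(v)=v$, and

$$U_1=\tfrac12-p_2,\qquad U_2=p_1-\tfrac12. \tag{7}$$

This gives ten samples with four features. Switch 2 copies switch 1, while switch 1 opposes switch 2.

At step $t$, let $q_t$ be a top-1 routing at $\theta_t$, with ties broken arbitrarily. Let $A_t=\nabla^2L_{q_t}(\theta_t)$, and obtain $D_t$ by deleting its expert–router blocks. Consider

$$\theta_{t+1}=\theta_t-\eta_tM_t^{-1}\nabla L_{q_t}(\theta_t),\qquad M_t=(1-\kappa)D_t+\kappa A_t. \tag{8}$$

The choice $\kappa=0$ is block-diagonal preconditioning. The choice $\kappa=1$ represents the cross-group curvature exactly, which is the best case in the analysis of Anonymous (2026).

**Theorem 3 (Exact curvature does not restore convergence).** *On this dataset, let $c$ be small. For every $\kappa\in[0,1]$, every $\theta_0\in\Omega$, and all $\eta_t\in(0,1]$ with $\sum_t\eta_t=\infty$, every tail of the sequence in Eq. (8) has diameter greater than $c^2/100$.*

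The bound holds even when $\eta_t\to0$, so the motion is not an artifact of a large step. The proof is in Appendix A.6.

## 7 CONCLUSION

Cross-group curvature describes optimization within a routing cell, but even arbitrarily weak coupling does not make stationarity tractable across cells. In our model, and unless PPAD has polynomial-time algorithms, the worst-case routing error left by a fixed-route analysis can be improved only by a constant factor. For two experts, the limit is one quarter of the routing swing. These results are consistent with the local theorem of Anonymous (2026) and show why it needs its hypothesis.

The results use worst-case data and strong weight decay, and their tolerances shrink with $c$. They concern the backpropagated gradient, and they omit load-balancing losses, capacity limits, and logit noise. Whether comparable feedback loops arise on natural data remains open.

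## A PROOFS

### A.1 Notation and the frozen response

Let $q_n(e)=\sum_{S\ni e}q_{n,S}$, and define

$$\bar\phi_{e,k}(q)=\frac1\tau\sum_{n:k_n=k}q_n(e)\,y_nx_n. \tag{9}$$

Define a linear map $R_q$ from expert parameters to router parameters by

$$(R_q\Phi)_f=\frac1\tau\sum_ny_nx_n\sum_Sq_{n,S}\sum_{e\in S}\Big(\mathbb 1\{e=f\}-\frac{\mathbb 1\{f\in T(S)\}}\tau\Big)\langle\Phi_{e,k_n},x_n\rangle. \tag{10}$$

Sparsity gives $\|\bar\phi(q)\|=O(1)$ and $\|R_q\|=O(1)$.

**Lemma A.1 (Frozen response).** *For small $c$, the following hold uniformly in $q$.*

*(i) On $\Omega$, $\nabla L_q=\theta-\theta^\circ+O(c)$ and $\nabla^2L_q=I+O(c)$.*

*(ii) If $\|\theta-\theta^\circ\|=O(c)$, then*

$$\begin{aligned}\nabla_\phi L_q&=\phi-c\bar\phi(q)+O(c^2),&\nabla_\psi L_q&=\psi-\psi^\circ-cR_q\phi+O(c^3),\\ \nabla^2_{\psi\phi}L_q&=-cR_q+O(c^2),&\nabla^2_{\psi\psi}L_q&=I+O(c^2).\end{aligned}$$

*(iii) Every $\theta$ with $\|\nabla L_q(\theta)\|\le c^3$ satisfies*

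$$\phi=c\bar\phi(q)+O(c^2),\qquad\psi=\psi^\circ+c^2R_q\bar\phi(q)+O(c^3).$$

*Such a point can be computed in polynomial time, and $L_q$ has exactly one stationary point.*

*Proof.* **Step 1: Bounds on the box.** Each sample loss depends on at most $2Es$ coordinates, and each coordinate affects at most $s$ samples. The gates and their first two derivatives in the logits are bounded. Expert outputs are at most $s$ in magnitude on $\Omega$. This proves (i). It also proves Eq. (3), since the spectral norm of a symmetric matrix is at most its induced $\ell_\infty$ norm.

**Step 2: Expansion.** If $\|\theta-\theta^\circ\|=O(c)$, all logits and expert outputs are $O(c)$. For $e\in S$ it follows that

$$\pi^S_{n,e}=\frac1\tau+O(c),\qquad\frac{\partial\pi^S_{n,e}}{\partial z_{n,f}}=\frac1\tau\Big(\mathbb 1\{e=f\}-\frac{\mathbb 1\{f\in T(S)\}}\tau\Big)+O(c).$$

The prediction and its derivatives in $\psi$ are linear in $\phi$, so they are $O(c)$. In particular, $\hat y_{n,S}-y_n=-y_n+O(c)$. The data terms of the gradient and Hessian are the $q$-weighted sums of

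$$c(\hat y-y)\nabla\hat y\qquad\text{and}\qquad c\big[\nabla\hat y\,\nabla\hat y^\top+(\hat y-y)\nabla^2\hat y\big].$$

Substitution gives (ii).

**Step 3: Location of stationary points.** The gates sum to at most one, and $|\partial\pi^S_{n,e}/\partial z_{n,f}|\le\pi^S_{n,e}$. Hence $|\hat y_{n,S}|$ and $|\partial\hat y_{n,S}/\partial z_{n,f}|$ are at most $s\|\phi\|$ at every $\theta$. If the gradient has norm at most $c^3$, its expert component gives

$$\|\phi\|\le c^3+cs\,(s\|\phi\|+1),$$

so $\phi=O(c)$. Its router component then gives $\psi-\psi^\circ=O(c^2)$. Part (ii) now yields the formulas in (iii).

By (i), the map $\theta\mapsto\theta-\nabla L_q(\theta)$ sends $\Omega$ into itself and contracts by a factor $O(c)$. This gives existence and uniqueness. Three iterations from $\theta^\circ$, computed to precision $c^4$, leave a gradient of norm $O(c^4)\le c^3$. □

Suppose now that only $S^+$ and $S^-$ are used, and put $p_n=q_{n,S^+}$. Define

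$$h_k^+=\beta\Phi_{r,k}-\frac\nu r\sum_{e<r}\Phi_{e,k},\qquad h_k^-=\beta\Phi_{r+1,k}-\frac\nu r\sum_{e<r}\Phi_{e,k}.$$

Subtracting the cases $f=r$ and $f=r+1$ of Eq. (10) gives

$$(R_q\Phi)_r-(R_q\Phi)_{r+1}=\frac1\tau\sum_ny_nx_nx_n^\top\big(p_nh^+_{k_n}-(1-p_n)h^-_{k_n}\big). \tag{11}$$

Indeed, the terms involving $T(S)$ cancel when $\nu=0$. When $\nu=1$, exactly one of $r$ and $r+1$ lies in $T(S)$, and $\tau=r$.

For two experts, substitute $\Phi=\bar\phi(q)$ and use $p_jp_l-(1-p_j)(1-p_l)=p_j+p_l-1$. Every $\theta$ with $\|\nabla L_q(\theta)\|\le c^3$ then satisfies

$$\psi_1-\psi_2=\psi_1^\circ-\psi_2^\circ+\frac{c^2}4\sum_{j,l:\,k_j=k_l}y_jy_l\langle x_j,x_l\rangle(p_j+p_l-1)\,x_j+O(c^3). \tag{12}$$

Thus, for any two-expert instance, the leading term of every margin is affine in $p$.

### A.2 Proof of Lemma 1

**Step 1: Admissible routes.** Lemma A.1 gives $\psi=\psi^\circ+O(c^2)$. Up to $O(c^2)$, the logits of a switch are $c$ for $e<r$, zero for $e\in\{r,r+1\}$, and $-c$ for $e>r+1$. Up to the same error, the logits of a wire sample are at least $c$ for $e\le r$ and at most $-c$ for $e>r$. Since $\delta\le c/2$, part (i) follows.

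**Step 2: Expert response.** All four samples of a wire use the same route, so by Eq. (5) they contribute nothing to Eq. (9). Hence $\bar\phi_{e,k}$ is supported on the vertices of color $k$. At such a vertex $v$, it equals $1/\tau$ for $e<r$, $p_v/\tau$ for $e=r$, and $(1-p_v)/\tau$ for $e=r+1$.

Take $\Phi=\bar\phi(q)$. Since $\nu(r-1)/r=\nu\beta$,

$$h^+_{\chi(v)}[v]=\frac\beta\tau(p_v-\nu),\qquad h^-_{\chi(v)}[v]=\frac\beta\tau(1-p_v-\nu).$$

All other entries of $h^\pm$ vanish.

**Step 3: Router response.** Multiply Eq. (11) by $c^2$. For a wire from $u$ to $v$, we have $h^+_{\chi(u)}[v]=0$. By Eq. (5), the wire contributes

$$a\operatorname{sign}(W_{vu})(p_u-\nu)\,\iota_v.$$

Switch $v$ contributes

$$\frac a4\big[p_v(p_v-\nu)-(1-p_v)(1-p_v-\nu)\big]\iota_v=\frac a4(1-\nu)(2p_v-1)\,\iota_v.$$

Add these terms to the checkpoint margin $a(b_v+\nu\sum_uW_{vu})$. The remainder in Lemma A.1(iii) is $O(c^3)=a\,O(c)$, which proves Eq. (6). □

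### A.3 Proofs of Theorem 1 and Corollary 1

A *Pure-Circuit* instance is a circuit, possibly with cycles, in which every node is the output of exactly one gate and the nodes of each gate are distinct. A solution assigns each node a value in $\{0,1,\bot\}$ subject to these rules.

- **NOT:** if the input is a bit, the output is its negation.
- **NOR:** if both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- **PURIFY:** at least one of the two outputs is a bit. If the input is a bit, both outputs equal it.

Deligkas et al. (2022, Corollary 2.3) prove that finding a solution is PPAD-complete, even when every node is the input of exactly one gate and the graph joining gate inputs to gate outputs is bipartite.

*Proof of Theorem 1.* **Step 1: Threshold gates.** Take such a circuit, let $\chi$ be its bipartition, and fix an integer $B\ge1$. Apply the construction of Section 5 with the following functions.

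| Gate | Affine functions |
|---|---|
| NOT, $u\to w$ | $U_w=B(1-2p_u)$ |
| NOR, $(u,v)\to w$ | $U_w=B(\frac12-p_u-p_v)$ |
| PURIFY, $u\to(v,w)$ | $U_v=B(2p_u-\frac12)$ and $U_w=B(2p_u-\frac32)$ |

Every row of $W$ has absolute sum $2B$, and every column has absolute sum at most $4B$. We may therefore take $s=1+24B$.

**Step 2: Decoding.** Consider a $(c^3,\delta)$-stationary pair with

$$\delta\le a\,(B/2-3/8). \tag{13}$$

Lemma 1 applies for small $c$. If $U_v(p)\ge B/2$, then $\mu_v\ge a(B/2-1/4-O(c))>\delta$. Route $S^-$ is then inadmissible, so $p_v=1$. Likewise, $U_v(p)\le-B/2$ forces $p_v=0$.

Give node $v$ the value $p_v$ if $p_v\in\{0,1\}$, and $\bot$ otherwise. Every gate is satisfied:

- For NOT, inputs $0$ and $1$ give $U_w=B$ and $U_w=-B$.
- For NOR, two zero inputs give $U_w=B/2$. An input equal to one gives $U_w\le-B/2$.
- For PURIFY, $p_u=0$ makes both functions at most $-B/2$, and $p_u=1$ makes both at least $B/2$. In general, $p_u\ge1/2$ forces $p_v=1$, and $p_u\le1/2$ forces $p_w=0$.

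With $B=1$ we have $s=25$ and $c^2/(4E^2)\le a/8$. This proves hardness.

**Step 3: Existence and membership.** For any instance and any $\delta\in(0,1]$, define a mixed routing by

$$q_{n,S}(\theta)\ \propto\ \max\Big\{0,\ \delta+\min_{e\in S}z_{n,e}-\max_{f\notin S}z_{n,f}\Big\}. \tag{14}$$

A top-$r$ route has weight at least $\delta$ before normalization. Thus $q(\theta)$ is well defined, $O(1/\delta)$-Lipschitz, and supported on $\delta$-admissible routes.

Let $G(\theta)=\theta-\nabla L_q(\theta)|_{q=q(\theta)}$. By Lemma A.1(i), this Lipschitz map sends $\Omega$ to within $O(c)$ of $\theta^\circ$. Brouwer's theorem gives a fixed point, which is a $(0,\delta)$-stationary pair.

Finding an approximate fixed point of a polynomial-time computable Lipschitz self-map of a box is in PPAD (Papadimitriou, 1994; Etessami & Yannakakis, 2010). Logits are bounded on $\Omega$. Replacing the exponential by a Taylor polynomial therefore gives such a map within $c^3/2$ of $G$. Any $c^3/2$-approximate fixed point $\theta$ of that map gives the required pair $(\theta,q(\theta))$. □

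*Proof of Corollary 1.* Let $q^j$ be the routing used at $\theta_j$, let $\lambda_j$ be the convex weights, and put $q=\sum_j\lambda_jq^j$. The frozen gradient is affine in the routing and is $2$-Lipschitz on $\Omega$. Hence

$$\|\nabla L_q(\theta_1)\|\le c^3/3+2c^3/3=c^3.$$

Each logit differs by at most $sc^3/3$ between $\theta_j$ and $\theta_1$. Every route used is therefore $(2sc^3/3)$-admissible at $\theta_1$. For small $c$, the pair $(\theta_1,q)$ solves the problem of Theorem 1. □

### A.4 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* For fixed $\phi$, the loss $\ell_{n,e}=\frac12(\hat y_{n,\{e\}}-y_n)^2$ depends on $\psi$ only through $\mu_n$. Let $p(\mu)$ be $\frac12+\frac\mu{2\delta}$ clipped to $[0,1]$. Giving expert 1 the weight $p(\mu_n)$ uses only $\delta$-admissible routes. The resulting router gradient is the gradient of

$$\Psi(\psi)=\frac12\|\psi-\psi^\circ\|_2^2+c\sum_n\int_{\mu_n(\psi^\circ)}^{\mu_n(\psi)}\big[p(\mu)\ell'_{n,1}(\mu)+(1-p(\mu))\ell'_{n,2}(\mu)\big]\,d\mu.$$

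The integrands are $O(1)$ and $O(1/\delta)$-Lipschitz. By sparsity, $\nabla\Psi$ is $O(1/\delta)$-Lipschitz in the Euclidean norm, and $\Psi(\psi^\circ)-\inf\Psi=O(d)$. Gradient descent with a step of order $\delta$ lowers $\Psi$ by an amount of order at least $\delta\varepsilon^2$ whenever $\|\nabla\Psi\|_2>\varepsilon$. This gives the bound. □

*Proof of Proposition 2.* **Step 1: Replacing the checkpoint by data.** Use the circuit of Appendix A.3 with $B=2$, so that all offsets are integers. Add a vertex $*$ of color $3$, with $W_{v*}=b_v$. Build switches and wires as before, with two changes. All wires share one feature $o$ in place of their private features, and the switch of $*$ has input $\iota_o+\iota_*$.

If this gives $N_0$ samples, add $N_1=100N_0$ reference samples with input $\iota_o$, label $1$, and task $3$. Set $s=N_0+N_1$, choose $c$ small and inverse polynomial in $s$, and put $\xi=c^2N_1^2/8$.

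**Step 2: The reference feature.** Let $\bar p$ be the mean of $p_n$ over the reference samples. In Eq. (12), pairs of reference samples contribute $\frac14c^2N_1^2(2\bar p-1)\iota_o$. There are at most $3N_0N_1$ other pairs, and each contributes at most $3c^2/4$ to any coordinate. Hence, whenever $\|\nabla L_q(\theta)\|\le c^3$,

$$\big\|\psi_1-\psi_2-\tfrac14c^2N_1^2(2\bar p-1)\iota_o\big\|\le0.03\,c^2N_1^2. \tag{15}$$

If $\|\psi_1-\psi_2\|\ge\xi$, the large coordinate must be $o$. Since $\theta^\circ=0$, we may exchange the two experts and assume that this coordinate is positive. Every sample containing $o$ then has margin at least $(0.125-0.06)c^2N_1^2>c^2/8$. It must therefore use expert 1.

**Step 3: Decoding.** In particular, all wires use expert 1 and $p_*=1$. The reference samples and the switch of $*$ have no feature in $V$, and the matrix in Eq. (5) does not involve $o$. Steps 2 and 3 of Appendix A.2 thus give Eq. (6) for every $v\in V$, with $W_{v*}p_*$ supplying the offset $b_v$. Since $a=c^2$, the tolerance $c^2/8$ satisfies Eq. (13). The pair decodes to a solution of the circuit.

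**Step 4: Existence.** Assign every sample containing $o$ to expert 1, and use Eq. (14) for the others. Brouwer's theorem again gives a point with zero gradient. Here $\bar p=1$, so Eq. (15) gives $(\psi_1-\psi_2)[o]\ge0.22\,c^2N_1^2\ge\xi$. By Step 2, the assigned routes are admissible. □

### A.5 Proof of Theorem 2

**Step 1: An affine model.** Identify $\mathcal P$ with the cube of weights $p_n\in[0,1]$ of the contested samples. Take the inner product of Eq. (12) with $x_n$ and drop the remainder. This gives explicit rational affine functions $H_n$ such that

$$\mu_n(\theta)=H_n(p)+O(c^3)\qquad\text{whenever }\|\nabla L_q(\theta)\|\le c^3. \tag{16}$$

Let $4\bar\delta$ be the largest value of $\max_{\mathcal P}H_n-\min_{\mathcal P}H_n$ over contested samples. It is computable from the coefficients, and $4\bar\delta=\Delta+O(c^3)$.

**Step 2: Elimination.** Start with every contested sample free and with the face $\mathcal F=\mathcal P$. Apply the following rules until neither applies, restricting $\mathcal F$ after each assignment.

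1. If a free sample has $\min_{\mathcal F}H_n\ge-\bar\delta$, fix $p_n=1$.
2. If a free sample has $\max_{\mathcal F}H_n\le\bar\delta$, fix $p_n=0$.

Then set every remaining weight to $1/2$.

The inequality that justified an assignment remains true on smaller faces. A sample that stays free satisfies

$$\min_{\mathcal F}H_n<-\bar\delta,\qquad\max_{\mathcal F}H_n>\bar\delta,\qquad\max_{\mathcal F}H_n-\min_{\mathcal F}H_n\le4\bar\delta.$$

Its maximum is therefore below $3\bar\delta$ and its minimum is above $-3\bar\delta$. Their midpoint lies in $(-\bar\delta,\bar\delta)$. Since $H_n$ is affine, this midpoint is its value at the center of $\mathcal F$, which is the chosen $p$.

Compute $\theta$ with $\|\nabla L_q(\theta)\|\le c^3$ using Lemma A.1. By Eq. (16), every route used by a contested sample is $(\bar\delta+O(c^3))$-admissible. The other margins keep their signs. This proves (a).

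**Step 3: The matching lower bound.** Use Appendix A.3 with $B=\lceil1/\gamma\rceil$, noting that $a=c^2$. At the checkpoint, switches have margin $O(c^2)$ and wire samples have margin $6c+O(c^2)$. For small $c$, the contested samples are exactly the switches. Every row of $W$ has absolute sum $2B$ and zero diagonal, so Lemma 1(ii) gives

$$\Delta=c^2\big(2B+\tfrac12+O(c)\big)\ge c^2.$$

Since $\gamma B\ge1$,

$$(\tfrac14-\gamma)\Delta\le c^2\big(B/2+\tfrac18-2+O(c)\big)\le c^2\big(B/2-\tfrac38\big).$$

Thus Eq. (13) holds, and every such stationary pair solves the circuit. □

### A.6 Proof of Theorem 3

**Step 1: The update direction.** Write $g_t=\nabla L_{q_t}(\theta_t)$ and $d_t=M_t^{-1}g_t$. On $\Omega$, Lemma A.1(i) gives $M_t=I+O(c)$ and $d_t=\theta_t-\theta^\circ+O(c)$. Therefore

$$\theta_{t+1}-\theta^\circ=(1-\eta_t)(\theta_t-\theta^\circ)+\eta_t\,O(c).$$

The iterates stay in $\Omega$. Since $\sum_t\eta_t=\infty$, they eventually satisfy $\theta_t-\theta^\circ=O(c)$.

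From then on, $g_t=O(c)$ and $d_t=g_t-(M_t-I)g_t+O(c^3)$. By Lemma A.1(ii), the expert and router components of $d_t$ are

$$\begin{aligned}d_t^\phi&=\phi_t-c\bar\phi(q_t)+O(c^2),\\ d_t^\psi&=\psi_t-\psi^\circ-cR_{q_t}\big[(1-\kappa)\phi_t+\kappa c\bar\phi(q_t)\big]+O(c^3).\end{aligned} \tag{17}$$

In particular, $d_t^\psi=\psi_t-\psi^\circ+O(c^2)$. Eventually $\psi_t-\psi^\circ=O(c^2)$, and all wires use expert 1.

Let $\omega_t=(\mu_1,\mu_2)/c^2$ be the scaled margins of the two switches. Let $\sigma_t\in\{\pm1\}^2$ record their routes, with $+1$ for expert 1. Top-1 routing gives $\langle\sigma_t,\omega_t\rangle=\|\omega_t\|_1$. We regard $\bar\phi$ as an affine function of $\sigma\in[-1,1]^2$.

**Step 2: Averaging a short tail.** Suppose that the tail starting at $T$ has diameter at most $c^2/100$. Increase $T$ so that Step 1 applies. Average over $T\le t<T'$ with weights proportional to $\eta_t$. The average of $d_t$ tends to zero as $T'\to\infty$, because $\sum\eta_td_t=\theta_T-\theta_{T'}$ is bounded. Along a subsequence, the average of $\sigma_t$ tends to some $\bar\sigma\in[-1,1]^2$.

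The first line of Eq. (17) and the diameter bound give $\phi_t=c\bar\phi(\bar\sigma)+O(c^2)$ for all $t\ge T$. Put $w_t=(1-\kappa)\bar\sigma+\kappa\sigma_t$, and let $Q(v_1,v_2)=(-v_2,v_1)$. Substitute $\Phi=\bar\phi(w_t)$ into Eq. (11). The switches contribute $(\sigma_t+w_t)/8$. The wires and the offsets of Eq. (7) together contribute $Qw_t/2$. The second line of Eq. (17) becomes

$$\omega_{t+1}=(1-\eta_t)\omega_t+\eta_t\big(Y_t+O(c)\big),\qquad Y_t=\frac{\sigma_t+w_t}8+\frac{Qw_t}2. \tag{18}$$

The average of $Y_t$ tends to $\bar\omega=\bar\sigma/4+Q\bar\sigma/2$. The tail of $\omega_t$ has diameter at most $0.02$. Averaging Eq. (18) therefore gives, for small $c$,

$$\|\omega_t-\bar\omega\|\le0.03\qquad\text{for all }t\ge T.$$

**Step 3: Both switches are nearly tied.** Suppose that $|\bar\omega_1|>0.03$. Switch 1 then keeps its route, so $\bar\sigma_1=\operatorname{sign}\bar\omega_1$. The number $\bar\omega_2=\bar\sigma_2/4+\bar\sigma_1/2$ has the sign of $\bar\sigma_1$ and magnitude at least $1/4$. Hence $\bar\sigma_2=\bar\sigma_1$. This gives $\bar\omega_1=\bar\sigma_1/4-\bar\sigma_2/2=-\bar\sigma_1/4$, a contradiction.

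In the same way, $|\bar\omega_2|>0.03$ gives $\bar\sigma_2=\operatorname{sign}\bar\omega_2$, then $\bar\sigma_1=-\bar\sigma_2$, and then the contradiction $\bar\omega_2=-\bar\sigma_2/4$.

Thus $\|\bar\omega\|\le0.03$, and so $\|\omega_t\|_1\le0.12$ for all $t\ge T$. Since $\bar\sigma=\frac45(I-2Q)\bar\omega$, we also have $\|\bar\sigma\|\le0.08$.

**Step 4: The double tie repels.** Because $\langle\sigma_t,Q\sigma_t\rangle=0$,

$$\langle\sigma_t,Y_t\rangle=\frac{1+\kappa}4+(1-\kappa)\Big\langle\sigma_t,\frac{\bar\sigma}8+\frac{Q\bar\sigma}2\Big\rangle\ge\frac14-\frac54\|\bar\sigma\|\ge0.15.$$

By Eq. (18),

$$\|\omega_{t+1}\|_1\ge\langle\sigma_t,\omega_{t+1}\rangle\ge(1-\eta_t)\|\omega_t\|_1+\eta_t\big(0.15-O(c)\big).$$

Since $\sum_t\eta_t=\infty$, it follows that $\liminf_t\|\omega_t\|_1\ge0.15-O(c)>0.12$. This contradicts Step 3. □
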